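\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\posPart}[1]{\left[#1\right]^+}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Bounding the Drift of Bandwidth-Sharing Schedulers\\ from Generalized Processor Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Round-robin schedulers are commonly viewed as emulations of generalized processor sharing (GPS).
Bandwidth-sharing policies formalize this view through penalties $H_{ij}$ on the service difference between two flows of the same system.
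We ask how far such a scheduler can drift from a GPS server that receives the same arrivals.
Consider a single work-conserving constant-rate server with weights $\phi_1\le\dots\le\phi_n$ of sum $\Phi$ and penalties $H_{ij}\le h\phi_j$.
We prove that, for all arrivals, the service of flow $i$ stays within $h\Phi(1+\frac12\ln(\phi_i/\phi_1))$ of its service under GPS, and that the logarithm is necessary.
For weighted round robin, its interleaved variant and every other scheduler that follows a fixed cyclic table, with one packet size per flow, the worst-case drift equals the value of an averaging game.
We determine this value up to absolute constant factors for all weights and all tables.
For plain round robin with a fixed order and equal packets, the worst-case lag behind GPS is exactly $(n-1)/2$ packets, and the worst-case lateness of a packet relative to GPS is exactly $(n-1)(n-2)/2$ transmission times.
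\end{abstract}

\section{Introduction}

Generalized processor sharing (GPS) \cite{PG93} is the reference model of fair scheduling.
It treats traffic as a fluid and divides the link among the backlogged flows in proportion to their weights.
Packet schedulers that keep track of the fluid system can follow it to within one packet \cite{PG93,BZ96}.
Weighted round robin (WRR), its interleaved variant (IWRR) \cite{KSC91} and deficit round robin (DRR) \cite{SV95} are cheaper, as they keep no record of what GPS would have done.

These schedulers are tied to GPS in a weaker way.
They satisfy the defining inequality of GPS up to a penalty term, which makes them \emph{bandwidth-sharing policies} in the sense of Bouillard \cite{Bou21}.
Constantin, Nikolaus and Schmitt \cite{CNS22} brought this view to (I)WRR.
They read the penalty as the cost of emulating GPS and used it to carry a service curve of GPS over to round robin.
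For (I)WRR, weights that do not depend on the flow of interest are available when each flow has a single packet size; see the erratum to \cite{CNS22} and \cite{Bou}.

The penalty, however, compares two flows within one system.
It does not compare that system with the one it is said to emulate.
Given the same arrivals, the scheduler and GPS empty their queues at different times, and each such disagreement shifts capacity between all the other flows.
This raises the following question: \emph{how far can a bandwidth-sharing policy drift from GPS on the same arrivals?}
A bound that is independent of the arrivals transfers all backlog and delay bounds for a GPS server at once, whatever traffic model they assume.

In this work, we answer the question for a single work-conserving server of constant rate.
Number the flows so that $\phi_1\le\dots\le\phi_n$, and let
\begin{equation}
\Phi_j\coloneqq\phi_1+\dots+\phi_j,\qquad \Phi\coloneqq\Phi_n,\qquad
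\kappa_i\coloneqq\sum_{j:\,\Phi_j\le\phi_i}\frac{\phi_j}{\Phi_j}.
\label{eq:kappa}
\end{equation}
The number $\kappa_i$ lies between $1$ and $n-1$.
It is a weighted harmonic sum over the lightest flows, as many as together weigh no more than flow $i$.
We obtain the following results.
\begin{itemize}
\item Under any bandwidth-sharing policy with penalties $H_{ij}\le h\phi_j$, the service of flow $i$ differs from its service under GPS by at most
\[
h(\Phi-\phi_1)\min\left\{2\kappa_i,\;1+\tfrac12\ln(\phi_i/\phi_1)\right\}.
\]
This covers DRR with variable packet sizes.
A finer form of the bound is optimal within a factor of two for every weight vector (Theorem~\ref{thm:bwsp} and Corollary~\ref{cor:wrr}).
\item For a scheduler that follows a fixed cyclic table, with one packet size per flow, we express the worst-case lag, lead and packet lateness exactly through an averaging game (Theorem~\ref{thm:exact}).
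The worst-case drift is $\Theta(\kappa_i\Delta)$ with absolute constants, where $\Delta$ is the discrepancy of the table (Corollary~\ref{cor:tables}).
Interleaving can thus reduce $\Delta$, but no table removes the factor $\kappa_i$.
\item For WRR with a common packet size, we find sharp constants in two cases (Corollary~\ref{cor:wrr}).
With unit weights, the worst-case lag is $(n-1)/2$ packets and the worst-case lateness is $(n-1)(n-2)/2$ transmission times, or about $n/2$ rounds.
If one weight is raised to $w$, where $w\to\infty$ and $w=o(n)$, the worst-case lag of that flow is $(\frac14+o(1))\,n\ln w$ packets.
\end{itemize}

Section~\ref{sec:background} fixes the model.
Section~\ref{sec:sota} describes the schedulers, reviews earlier comparisons with GPS and shows by an example what they leave open.
Section~\ref{sec:results} contains the results and their proofs.
We evaluate the bounds in Section~\ref{sec:numerical} and conclude in Section~\ref{sec:conclusion}.

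\section{Network Calculus Background}
\label{sec:background}

A server of constant rate $C$ is shared by flows $f_1,\dots,f_n$, where $n\ge2$, and is initially empty.
The \emph{arrival process} $A_j(t)<\infty$ is the amount of data of $f_j$ that arrives in $[0,t)$.
The \emph{departure process} $D_j(t)\le A_j(t)$ is the amount transmitted by time $t$, counted bit by bit.
We write $D_j(s,t)\coloneqq D_j(t)-D_j(s)$.
Flow $f_j$ is \emph{empty} at $t$ if $D_j(t)=A_j(t)$, and \emph{backlogged} on an interval if it is empty at no point of it.
Each flow is served in FIFO order.
All schedulers are work-conserving: they transmit at rate $C$ whenever data are present.
We impose neither arrival curves nor a stability condition.

\begin{defn}[Bandwidth-Sharing Policy \cite{Bou21}]
\label{def:bwsp}
A scheduler is a \emph{bandwidth-sharing policy} with weights $\phi_j>0$ and penalties $H_{ij}\ge0$ if, for all $i\ne j$ and whenever $f_i$ is backlogged on $(s,t]$,
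\[
\frac{D_i(s,t)}{\phi_i}\ge\frac{\posPart{D_j(s,t)-H_{ij}}}{\phi_j}.
\]
It has \emph{relative penalty} $h$ if $H_{ij}\le h\phi_j$ for all $i\neq j$.
\end{defn}

We use the definition in the form
\begin{equation}
\frac{D_j(s,t)}{\phi_j}\le\frac{D_i(s,t)}{\phi_i}+h\qquad\text{for all $j$, if $f_i$ is backlogged on $(s,t]$.}
\label{eq:fair}
\end{equation}
GPS is the case $h=0$; see \cite{BL18} for its construction under general arrivals.
We denote by $G_j$ the departure processes of a GPS server with the same rate, weights and arrivals as the scheduler under study.

\begin{defn}[Lag, Lead and Lateness]
The \emph{lag} of $f_j$ is $x_j(t)\coloneqq G_j(t)-D_j(t)$.
Its \emph{lead} is $-x_j(t)$ and its \emph{drift} is $|x_j(t)|$.
The \emph{lateness} of a packet is its completion time under the scheduler minus its completion time under GPS.
\end{defn}

A \emph{worst case} is always a supremum over all arrivals and all times or packets.
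Two work-conserving servers have the same total output, so $\sum_jx_j(t)=0$.
Each $x_j$ is $C$-Lipschitz, and
\begin{equation}
x_j(t)\le0\ \text{ if $f_j$ is empty under the scheduler},\qquad
x_j(t)\ge0\ \text{ if $f_j$ is empty under GPS}.
\label{eq:signs}
\end{equation}
We keep the numbering and notation of \eqref{eq:kappa}, with $\Phi_0\coloneqq0$, and abbreviate
\[
c_j\coloneqq\phi_j\left(1-\frac{\phi_j}{\Phi}\right).
\]

\section{State of the Art on GPS Emulation and the Remaining Gap}
\label{sec:sota}

We first describe (I)WRR as members of one family of schedulers.
We then recall what is known about their relation to GPS and explain why it does not settle our question.

\subsection{Basics on cyclic schedulers}

\begin{defn}[Cyclic Scheduler]
Let the data of $f_j$ arrive in whole packets of size $l_j$.
A \emph{table} is a finite sequence of slots, of which $w_j\ge1$ belong to $f_j$.
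A \emph{cyclic scheduler} runs through its table repeatedly, starting with the first slot at time $0$.
In each slot it sends one packet of the owner.
If the owner has none, the slot is skipped in zero time.
A packet can be sent at the instant of its arrival.
The weights are $\phi_j\coloneqq w_jl_j$.
\end{defn}

It will not matter at which slot the scheduler resumes after an idle period.
In WRR, the slots of each flow are consecutive.
In IWRR, the table consists of $\max_jw_j$ cycles, and the $r$th cycle has one slot for each flow with $w_j\ge r$.
The order in which flows are visited is fixed, but need not be the order of their weights.

Lay the slots of the repeated table end to end on $[0,\infty)$, giving length $l_j$ to each slot of $f_j$.
Let $\sigma_j(p)$ be the length of the part of $[0,p]$ that belongs to $f_j$, and put
\begin{equation}
e_j(p)\coloneqq\sigma_j(p)-\frac{\phi_j}{\Phi}\,p,\qquad a_j\coloneqq-\min_p e_j(p),\qquad b_j\coloneqq\max_p e_j(p).
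\label{eq:ab}
\end{equation}
The functions $e_j$ have period $\Phi$, vanish at $0$ and sum to zero.
In particular, $a_j,b_j\ge0$.
The function $e_j$ rises by $l_j(1-\phi_j/\Phi)$ across a slot of $f_j$ and falls across every other slot.
We call $\Delta\coloneqq\sum_j(a_j+b_j)$ the \emph{discrepancy} of the table.

\subsection{Earlier comparisons with GPS}

Sample-path comparisons are classical for schedulers that simulate the fluid system \cite{GM92,PG93}.
Packet-by-packet GPS lags by at most one maximal packet \cite{PG93}, and WF$^2$Q also limits the lead to one packet \cite{BZ96}.
Xu and Lipton \cite{XL02} study the computational cost of guaranteeing small lateness, which they call GPS-relative delay.

Round-robin schedulers are usually assessed by inequalities such as \eqref{eq:fair}, which go back to the relative fairness of Golestani \cite{Gol94}.
We use two known instances.

\begin{thm}[Penalties of WRR and DRR]
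\label{thm:known}
\leavevmode
\begin{enumerate}
\item WRR with one packet size per flow is a bandwidth-sharing policy with $\phi_j=w_jl_j$ and $H_{ij}=\phi_j$ \textup{\cite{CNS22}}. Thus $h=1$.
\item DRR with quanta $\phi_j$ and packet sizes at most $l_j^{\max}$ is a bandwidth-sharing policy with $H_{ij}=\phi_j+l_j^{\max}+\phi_jl_i^{\max}/\phi_i$ \textup{\cite{SV95,Bou21,TLB21}}. Thus $h=3$ if $l_j^{\max}\le\phi_j$ for all $j$.
\end{enumerate}
\end{thm}

The restriction on packet sizes cannot be dropped for (I)WRR.
If $f_j$ may use two sizes and all flows stay backlogged, the long-run ratio of $D_j$ to another $D_k$ can take two values.
The worst-case drift from GPS is then infinite for any fixed weights.

Strict service curves are known for bandwidth-sharing policies \cite{Bou21,Bou}, for DRR \cite{TLB21} and for IWRR \cite{TLBB21}.
They bound the service in the least favorable scenario, but do not compare two systems on a given input.
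Closer to our question is the work of Dupuis and Ramanan \cite{DR98,DR99} and Ramanan \cite{Ram06}.
They describe GPS by a Skorokhod problem and prove that its solution is a Lipschitz function of the input, so bounded perturbations have bounded effects.
The idea of studying such problems through dual projection operators is due to \cite{DR99}, and the moves of our game are operators of this kind.
We are not aware of earlier work that determines the size of the drift for round robin or for bandwidth-sharing policies.
Our proofs do not use the theory of the Skorokhod problem.

\subsection{The case of flows that come and go}

Suppose that all flows are backlogged in both systems on $(s,t]$.
Then $G_i(s,t)=\frac{\phi_i}{\Phi}\sum_jD_j(s,t)$, and a weighted sum of the inequalities \eqref{eq:fair} gives
\begin{equation}
|x_i(t)-x_i(s)|\le hc_i.
\label{eq:static}
\end{equation}
This is the familiar passage from relative to absolute fairness; compare \cite{ZS02}.
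For plain round robin, it suggests a drift of less than one packet.
Periodic cross-traffic is enough to refute this.

\begin{exa}
\label{ex:rr}
Let $C=1$ and $w_j=l_j=1$ for all $j$, with visiting order $1,\dots,n$.
Flow $f_n$ is always backlogged.
For $j<n$, flow $f_j$ receives one packet at each time $kn+j-1$, $k\ge0$.
Round robin sends all these packets on arrival.

GPS serves every backlogged flow at a rate of at least $1/n$.
Hence it completes each packet of a cross-flow within $n$ time units, and $x_n=-\sum_{j<n}x_j\le n-1$.
So $G_n(t)-t/n$ is nondecreasing and bounded.
It follows that $G_j(s,t)\le G_n(s,t)=(t-s)/n+o(1)$ as $s\to\infty$.
At time $t=kn+n-1$, the latest packet of $f_j$ has age $n-j$.
Round robin has sent it, while GPS still holds at least $j/n-o(1)$ of it.
Summing over $j<n$ gives $x_n(t)\ge(n-1)/2-o(1)$.
\end{exa}

The small leads of many flows thus add up to a large lag of one flow.
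With unequal weights, such lags can be stored in light flows and later passed on to a heavy one.
The next section determines how far this can go.

\section{New Sample-Path Bounds for Bandwidth-Sharing Policies and (I)WRR}
\label{sec:results}

We first analyze a one-player game that involves no queues.
We then show that its value bounds the drift of every bandwidth-sharing policy, and that cyclic schedulers attain it.
A play of the game corresponds to a run of the two systems, read backwards in time.

\subsection{An averaging game}

\begin{defn}[Averaging Game]
A state is a vector $\nu\in[0,1]^n$ with \emph{mean} $m\coloneqq\sum_j\phi_j\nu_j/\Phi$.
A \emph{move at $j$} replaces $\nu_j$ by
\[
\nu_j'\coloneqq\frac{\sum_{k\ne j}\phi_k\nu_k}{\Phi-\phi_j}.
\]
A \emph{play for $f_i$} starts at $\nu=0$, raises $\nu_i$ to $1$ in an \emph{opening step}, and continues with finitely many moves.
Let $U_j$ and $L_j$ be the total amounts by which $\nu_j$ is raised and lowered, the opening step included.
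For prices $a,b\in[0,\infty)^n$, the \emph{payoff} of the play is $\sum_j(a_jU_j+b_jL_j)$.
We denote by $\val_i(a,b)$ the supremum of the payoff, and by $\Gamma_i$ the supremum of the total distance traveled by the mean.
\end{defn}

A move raises a coordinate that is below the mean and lowers one that is above it.
After the move, that coordinate equals the new mean.
The total motion of averaging processes has been studied in other settings, notably by Chazelle \cite{Cha11}; the estimates needed here are proved directly.

\begin{thm}[Upper Bounds for the Game]
\label{thm:game-upper}
For all weights, all prices and all $i$,
\[
\Gamma_i\le\min\left\{2\kappa_i,\;1+\tfrac12\ln\frac{\phi_i}{\phi_1}\right\}
\qquad\text{and}\qquad
\val_i(a,b)\le\tfrac52\,\kappa_i\sum_j(a_j+b_j).
\]
\end{thm}

\begin{proof}
Consider
\[
Y\coloneqq\sum_j\phi_j\posPart{\nu_j-m}=\sum_j\phi_j\posPart{m-\nu_j}.
\]
Perform each move by sliding $\nu_j$ continuously to $\nu_j'$.
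Since $\nu_j-m=(1-\phi_j/\Phi)(\nu_j-\nu_j')$, the sliding coordinate stays on its side of the mean until the move ends.
While the mean rises, the coordinates above it are therefore at rest.
By the first expression for $Y$, we have $dY=-P\,|dm|$, where $P>0$ is their total weight, and $Y\le P(1-m)$.
While the mean falls, the second expression gives $dY=-P\,|dm|$ and $Y\le Pm$, where $P>0$ is now the weight below the mean.
We represent the opening step by letting $m$ rise from $0$ to $\phi_i/\Phi$ with $P=\phi_i$ and $Y=\phi_i(1-m)$, which ends at the correct value of $Y$.

A play thus yields a continuous, piecewise linear path $(m,Y)$ that starts at $(0,\phi_i)$.
Let a dot denote the derivative with respect to the distance traveled by $m$.
Except at finitely many points,
\begin{equation}
\dot Y=-P,\qquad P\ge Y/\rho,\qquad P\text{ is the weight of a nonempty set of flows},
\label{eq:path}
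\end{equation}
where $\rho\le 1$ is the distance from $m$ to the endpoint of $[0,1]$ toward which it is moving.

\emph{First bound on $\Gamma_i$.}
If $\Phi_{j-1}<Y\le\Phi_j$, then $P>\Phi_{j-1}$, so the set in \eqref{eq:path} contains a flow of index at least $j$.
Hence $P\ge\max\{\Phi_{j-1},\phi_j\}\ge\Phi_j/2$.
While $Y$ crosses this range, which has length $\phi_j$, the mean travels at most $\min\{1,2\phi_j/\Phi_j\}$.
Let $k$ be the largest index with $\Phi_k\le\phi_i$.
Only the ranges $j=1,\dots,k+1$ occur, and so
\[
\Gamma_i\le1+\sum_{j=2}^k\frac{2\phi_j}{\Phi_j}+1=2\kappa_i.
\]

\emph{Second bound on $\Gamma_i$.}
Put $y\coloneqq Y/\phi_1$ and $\mu\coloneqq\max\{m,1-m\}$, and define the continuous nonnegative function
\[
\Psi\coloneqq\begin{cases}y,&y\le\mu,\\ \mu+\frac12\ln(y/\mu),&y>\mu.\end{cases}
\]
It starts at $1+\frac12\ln(\phi_i/\phi_1)$, so it suffices to show $\dot\Psi\le-1$.
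For $y\le\mu$, this follows from $P\ge\phi_1$.
For $y>\mu$, Equation~\eqref{eq:path} gives
\[
\dot\Psi\le\dot\mu-\frac1{2\rho}-\frac{\dot\mu}{2\mu}.
\]
If $m$ moves toward $\frac12$, then $\dot\mu=-1$ and $\rho=\mu$, and the right-hand side is $-1$.
Otherwise $\dot\mu=1$ and $\rho=1-\mu$, and it is $1-1/(2\mu(1-\mu))\le-1$.

\emph{Bound on the value.}
The mean starts at $0$ and ends in $[0,1]$, so its total rise is at most $(\Gamma_i+1)/2$.
A move that raises $\nu_j$ takes it from an earlier value of the mean to the current one, and for fixed $j$ the corresponding time intervals do not overlap.
Allowing for the opening step, we get $L_j\le U_j\le1+(\Gamma_i+1)/2\le\kappa_i+\frac32\le\frac52\kappa_i$.
\end{proof}

A move at a coordinate with $|\nu_j-m|>\theta$ shifts the mean by more than $\theta\phi_1/\Phi$.
Since $\Gamma_i<\infty$, we obtain a fact that we use several times:
\begin{equation}
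\text{for $\theta>0$, every sequence of moves at coordinates with $|\nu_j-m|>\theta$ is finite.}
\label{eq:finite}
\end{equation}

\begin{lem}[Long Plays]
\label{lem:long}
Let $\varepsilon>0$.
\begin{enumerate}
\item There is a play for $f_i$ in which the mean and all coordinates travel at least $1-\varepsilon$.
\item Let $J=\{j_1<\dots<j_r\}$ be a nonempty set of indices with $i\notin J$, and let $S_u\coloneqq\phi_{j_1}+\dots+\phi_{j_u}$.
There is a play for $f_i$ in which the mean and all coordinates outside $J$ travel at least
\[
\frac{\phi_i}{\phi_i+S_r/2}\left(1+\frac12\sum_{u=2}^r\frac{\phi_{j_u}}{S_u}\right)-\varepsilon.
\]
\end{enumerate}
\end{lem}

\begin{proof}
To \emph{anchor} a nonempty set $Z$, make moves at coordinates $j\notin Z$ with $|\nu_j-m|>\theta$ until none is left.
This ends by \eqref{eq:finite}.
Since $\sum_j\phi_j(\nu_j-m)=0$, the mean and all coordinates outside $Z$ are then within $O(\theta)$ of the weighted average of the coordinates in $Z$.
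We anchor at most $n$ sets in succession and may take $\theta$ arbitrarily small, so we omit these errors.
Anchoring $\{i\}$ proves Part 1.

For Part 2, we choose labels $\chi_1,\dots,\chi_r\in\{0,1\}$ and write $\bar\chi_u\coloneqq\sum_{v\le u}\phi_{j_v}\chi_v/S_u$.
Take $\chi_1=0$, and take each further $\chi_u$ at distance at least $\frac12$ from $\bar\chi_{u-1}$.
Then
\[
|\bar\chi_u-\bar\chi_{u-1}|=\frac{\phi_{j_u}}{S_u}\,|\chi_u-\bar\chi_{u-1}|\ge\frac{\phi_{j_u}}{2S_u}.
\]
Flipping all labels preserves this.
We may thus assume that $J_0\coloneqq\{j_u:\chi_u=0\}$ has weight at most $S_r/2$.

After the opening step, anchor $\{i\}\cup J_0$.
The mean and all other coordinates rise to a common value $\lambda\ge\phi_i/(\phi_i+S_r/2)$, while $\nu_i$ has already traveled $1\ge\lambda$.
Now $\nu_{j_u}=\lambda\chi_u$ for every $u$.
Next, anchor $\{j_1,\dots,j_u\}$ for $u=r,r-1,\dots,1$.
The mean and all coordinates outside $J$ visit the values $\lambda\bar\chi_r,\dots,\lambda\bar\chi_1$ in turn, which gives the claim.
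\end{proof}

\begin{thm}[Lower Bounds for the Game]
\label{thm:game-lower}
For all weights, all prices and all $i$,
\[
\Gamma_i\ge\max\left\{1,\frac{\kappa_i+1}3\right\}
\qquad\text{and}\qquad
\max\{\val_i(a,b),\val_i(b,a)\}\ge\frac{\kappa_i}{24}\sum_j(a_j+b_j).
\]
\end{thm}

\begin{proof}
Let $k$ be the largest index with $\Phi_k\le\phi_i$.
Lemma~\ref{lem:long}.1 gives $\Gamma_i\ge1$, which suffices for $k=1$.
If $k\ge2$, then $i>k$, and Lemma~\ref{lem:long}.2 with $J=\{1,\dots,k\}$ gives $\Gamma_i\ge\frac23(1+\frac12(\kappa_i-1))=(\kappa_i+1)/3$.

For the second claim, write $\Delta=\sum_j(a_j+b_j)$.
Every play satisfies
\begin{equation}
\val_i(a,b)+\val_i(b,a)\ge\sum_j(a_j+b_j)(U_j+L_j).
\label{eq:both}
\end{equation}
By Lemma~\ref{lem:long}.1, the left-hand side is at least $\Delta$, which suffices for $\kappa_i\le12$.
Otherwise $k>12$.
Let $J$ consist of either the odd or the even indices in $\{1,\dots,k\}$, chosen so that $\sum_{j\notin J}(a_j+b_j)\ge\Delta/2$.
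For $j=j_u$ with $u\ge2$,
\[
\frac{\phi_j}{S_u}\ge\frac{\phi_j}{\phi_j+\Phi_{j-2}}\ge\max\left\{\frac{\phi_j}{\Phi_j},\frac{\phi_{j-1}}{\Phi_{j-1}}\right\}.
\]
These pairs $\{j-1,j\}$ cover $\{1,\dots,k\}$ except possibly for $1$, $2$ and $k$.
Hence $\sum_{u\ge2}\phi_{j_u}/S_u\ge(\kappa_i-3)/2$.
By Lemma~\ref{lem:long}.2, all coordinates outside $J$ can be made to travel at least $(\kappa_i+1)/6-\varepsilon$.
The left-hand side of \eqref{eq:both} is therefore at least $\kappa_i\Delta/12$.
\end{proof}

One choice of prices is of particular interest.
With $c=(c_1,\dots,c_n)$, let
\[
\Lambda_i\coloneqq\tfrac12\val_i(c,c).
\]
At these prices, a step at $j$ that shifts the mean by $\delta$ earns $(\Phi-\phi_j)|\delta|$.
Therefore
\begin{equation}
\tfrac12(\Phi-\phi_n)\Gamma_i\le\Lambda_i\le\tfrac12(\Phi-\phi_1)\Gamma_i.
\label{eq:Lambda}
\end{equation}

\subsection{Drift of bandwidth-sharing policies}

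Under GPS, the service of a flow is its weight times a common virtual time, minus what the flow forgoes while it is empty.
We show that a bandwidth-sharing policy has the same form up to a bounded error.
It is enough to do so on finite grids.

\begin{defn}[Slack]
A run of a scheduler has \emph{slack} $(a,b)$ if, for every grid $0=t_0<\dots<t_K$, we can write
\[
D_j(t_k)=\phi_jV^k-y_j^k+e_j^k\qquad(1\le j\le n,\ 0\le k\le K)
\]
with real numbers that satisfy the following conditions.
\begin{enumerate}
\item $y_j^k\ge y_j^{k-1}$, with equality if $f_j$ is backlogged on the \emph{cell} $[t_{k-1},t_k]$.
\item $\sum_je_j^k=0$ and $-a_j\le e_j^k\le b_j$.
\end{enumerate}
\end{defn}

\begin{lem}[Slack of Bandwidth-Sharing Policies]
\label{lem:slack}
Every run of a bandwidth-sharing policy with relative penalty $h$ has slack $(hc,hc)$.
In particular, GPS has slack $(0,0)$.
\end{lem}

\begin{proof}
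Put $g_j^k\coloneqq D_j(t_k)/\phi_j$ and $W^0\coloneqq0$, and define
\[
W^k\coloneqq\max_{j,\;r<k}\left\{W^r+g_j^k-g_j^r-h\right\}\quad(k\ge1),\qquad \zeta_j^k\coloneqq W^k-g_j^k .
\]
By this definition,
\begin{equation}
\zeta_j^r\le\zeta_j^k+h\qquad\text{for all $j$ and $r\le k$.}
\label{eq:past}
\end{equation}
We claim that also
\begin{equation}
\zeta_i^k\le\zeta_i^r+h\qquad\text{if $f_i$ is backlogged on the cells $r+1,\dots,k$.}
\label{eq:future}
\end{equation}
We use induction on $k$, the case $k=r$ being trivial.
Let the pair $(j,r')$ attain the maximum that defines $W^k$.
If $r'\ge r$, then \eqref{eq:fair} gives $W^k-W^{r'}=g_j^k-g_j^{r'}-h\le g_i^k-g_i^{r'}$.
Thus $\zeta_i^k\le\zeta_i^{r'}\le\zeta_i^r+h$.
If $r'<r$, then $W^r\ge W^{r'}+g_j^r-g_j^{r'}-h$.
Thus $W^k-W^r\le g_j^k-g_j^r\le g_i^k-g_i^r+h$, again by \eqref{eq:fair}.
This proves \eqref{eq:future}.

Given $j$ and $k$, let $k^*\in\{k,\dots,K\}$ be maximal such that $f_j$ is backlogged on the cells $k+1,\dots,k^*$.
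Set $Z_j^k\coloneqq\max_{r\le k^*}\zeta_j^r$.
Then $Z_j^k\ge Z_j^{k-1}$, with equality if $f_j$ is backlogged on cell $k$.
By \eqref{eq:past} and \eqref{eq:future}, the number $\xi_j^k\coloneqq Z_j^k-\zeta_j^k$ lies in $[0,h]$.
With $\bar\xi^k\coloneqq\sum_j\phi_j\xi_j^k/\Phi$, we take
\[
V^k\coloneqq W^k+\bar\xi^k,\qquad y_j^k\coloneqq\phi_jZ_j^k,\qquad e_j^k\coloneqq\phi_j(\xi_j^k-\bar\xi^k).
\]
These numbers have the required properties, since $|\xi_j^k-\bar\xi^k|\le h(1-\phi_j/\Phi)$.
\end{proof}

\begin{lem}[From Runs to Plays]
\label{lem:dual}
If a run has slack $(a,b)$, then for all $i$ and $t$,
\[
-\val_i(b,a)\le x_i(t)\le\val_i(a,b).
\]
More precisely, on any grid with $t_K=t$ whose cells have length at most $\eta/C$,
\begin{equation}
x_i(t)+e_i^K\le\val_i(a,b)-a_i+\eta\,\Gamma_i\Phi/\phi_1.
\label{eq:precise}
\end{equation}
\end{lem}

\begin{proof}
We may assume $t>0$.
By Lemma~\ref{lem:slack}, we can write $G_j(t_k)=\phi_j\tilde V^k-\tilde y_j^k$.
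Put
\begin{equation}
z_j^k\coloneqq x_j(t_k)+e_j^k=\phi_j(\tilde V^k-V^k)+y_j^k-\tilde y_j^k,\qquad\text{so that}\quad\sum_jz_j^k=0.
\label{eq:z}
\end{equation}
Let $E_k$ be the set of flows that are empty under the scheduler at some point of cell $k$, and let $F_k$ be the corresponding set for GPS.
By \eqref{eq:signs} and the Lipschitz property of $x_j$,
\begin{equation}
z_j^k\le b_j+\eta\quad(j\in E_k),\qquad z_j^k\ge-a_j-\eta\quad(j\in F_k).
\label{eq:zsigns}
\end{equation}

Fix $\theta>0$.
We build a play for $f_i$ and follow the scalar product $\ip{\nu}{z^k}=\sum_j\nu_jz_j^k$.
After the opening step, $\ip{\nu}{z^K}=z_i^K$.
The play then has stages $k=K,K-1,\dots,1$.
In stage $k$, we repeatedly move at any $j$ such that
\[
j\in E_k\text{ and }\nu_j>m+\theta,\qquad\text{or}\qquad j\in F_k\text{ and }\nu_j<m-\theta.
\]
The stage ends when there is no such $j$, which happens by \eqref{eq:finite}.

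A move from $\nu$ to $\nu'$ in stage $k$ satisfies $\ip{\nu}{z^k}-\ip{\nu'}{z^k}=(\nu_j-\nu_j')z_j^k$.
It either lowers a coordinate in $E_k$ or raises one in $F_k$.
By \eqref{eq:zsigns}, this difference is at most the payoff of the move plus $\eta|\nu_j-\nu_j'|$.

Now let $\nu$ be the state at the end of stage $k$.
Write $\delta_j\coloneqq y_j^k-y_j^{k-1}$ and $\tilde\delta_j\coloneqq\tilde y_j^k-\tilde y_j^{k-1}$.
These numbers are nonnegative and vanish outside $E_k$ and $F_k$, respectively.
Using \eqref{eq:z} and $\sum_j\phi_j(\nu_j-m)=0$, we get
\[
\ip{\nu}{z^k}-\ip{\nu}{z^{k-1}}=\sum_j(\nu_j-m)(\delta_j-\tilde\delta_j)\le\theta\sum_j(\delta_j+\tilde\delta_j).
\]
All flows are empty in both systems at time $0$, so $E_1$ and $F_1$ contain every flow.
The final state therefore has $|\nu_j-m|\le\theta$ for all $j$, and $\ip{\nu}{z^0}\le\theta\sum_j|z_j^0|$.

We add all these inequalities.
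The moves earn at most $\val_i(a,b)-a_i$, because the opening step earns $a_i$.
Their total length is at most $\Gamma_i\Phi/\phi_1$.
The coefficient of $\theta$ does not depend on the play, so letting $\theta\to0$ proves \eqref{eq:precise}.
Since $e_i^K\ge-a_i$ and $\eta$ is arbitrary, $x_i(t)\le\val_i(a,b)$.
The same argument applied to $-z$ exchanges $(y,E,b)$ with $(\tilde y,F,a)$ and gives $-x_i(t)\le\val_i(b,a)$.
\end{proof}

\begin{thm}[Drift of Bandwidth-Sharing Policies]
\label{thm:bwsp}
Let a work-conserving server of constant rate use a bandwidth-sharing policy with weights $\phi_1\le\dots\le\phi_n$ and relative penalty $h$.
Then, for all arrivals, all $i$ and all $t$,
\[
|G_i(t)-D_i(t)|\le2h\Lambda_i\le h(\Phi-\phi_1)\min\left\{2\kappa_i,\;1+\tfrac12\ln\frac{\phi_i}{\phi_1}\right\}.
\]
\end{thm}

\begin{proof}
Lemmas~\ref{lem:slack} and \ref{lem:dual} bound the drift by $\val_i(hc,hc)=2h\Lambda_i$.
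Now apply \eqref{eq:Lambda} and Theorem~\ref{thm:game-upper}.
\end{proof}

\begin{cor}[Transfer of GPS Bounds]
\label{cor:transfer}
In the setting of Theorem~\ref{thm:bwsp}, the backlog of $f_i$ differs from its backlog under GPS by at most $2h\Lambda_i$.
Moreover, for all $t$,
\[
D_i(t+T_i)\ge G_i(t),\qquad\text{where }T_i\coloneqq\frac{h\Phi}{C}\left(1+\frac{2\Lambda_i}{\phi_i}\right).
\]
\end{cor}

\begin{proof}
The first claim restates the theorem.
Suppose that $D_i(t+T_i)<G_i(t)$.
Then $f_i$ is backlogged on $(t,t+T_i]$, and $D_i(t,t+T_i)<x_i(t)\le2h\Lambda_i$.
By work conservation and \eqref{eq:fair},
\[
CT_i=\sum_jD_j(t,t+T_i)\le\frac{\Phi}{\phi_i}D_i(t,t+T_i)+h\Phi<CT_i,
\]
a contradiction.
\end{proof}

The corollary holds on every sample path.
Any backlog or delay bound for GPS, deterministic or probabilistic, therefore holds for the policy after adding $2h\Lambda_i$ or $T_i$, respectively.
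For specific arrival curves, a direct analysis such as \cite{TLB21} may give smaller bounds.

\subsection{Exact drift of (I)WRR}

For cyclic schedulers, the passage from runs to plays can be reversed.

\begin{thm}[Exact Worst Case of Cyclic Schedulers]
\label{thm:exact}
Consider a cyclic scheduler with one packet size $l_j$ per flow on a link of rate $C$, and let $a,b$ be given by \eqref{eq:ab}.
\begin{enumerate}
\item The worst-case lag of $f_i$ is $\val_i(a,b)$, and its worst-case lead is $\val_i(b,a)$.
\item The worst-case lateness of a packet of $f_i$ is
\[
\frac{\Phi\val_i(a,b)-(\Phi-\phi_i)\,l_i}{\phi_iC}.
\]
\end{enumerate}
\end{thm}

\begin{proof}[Proof of 1]
Let $p(t)$ be the position of the scheduler on the line of slots, before any skips at time $t$.
It advances at rate $C$ during transmissions and jumps over skipped slots.
If $y_j(t)$ is the total length of the slots of $f_j$ skipped before time $t$, then
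\begin{equation}
D_j(t)=\sigma_j(p(t))-y_j(t)=\phi_j\frac{p(t)}{\Phi}-y_j(t)+e_j(p(t)).
\label{eq:cyclic}
\end{equation}
A slot is skipped only when its owner is empty.
So every run has slack $(a,b)$, and Lemma~\ref{lem:dual} gives both upper bounds.

For the converse, we construct arrivals and follow the vector $z(t)\coloneqq x(t)+e(p(t))$.
It starts at $0$ and its coordinates sum to zero.
To \emph{feed} $f_j$ means to give it two packets at once, and one more whenever its backlog in either system falls to $l_j$.
A fed flow is backlogged under GPS and has no slot skipped.
By \eqref{eq:cyclic} and the definition of GPS, the increments of $z_j/\phi_j$ are thus the same for all fed flows.
In particular, $z$ is constant while all flows are fed.
We start feeding all flows at time $0$.

A \emph{reset of $f_j$} proceeds as follows.
Stop feeding $f_j$ and wait until it is empty in both systems.
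Then resume feeding it at an instant at which $p$ is in the interior of a slot of another flow.
At that instant $x_j=0$, so $z_j$ equals the current value $\tau$ of $e_j(p)$.
The maximum of $e_j$ is attained at the start of a slot of another flow, and its minimum at the end of one.
All these slots are used in every round.
Hence we can choose $\tau$ arbitrarily close to $b_j$, or arbitrarily close to $-a_j$.
Since the other flows were fed throughout, the reset replaces $z$ by $z'$, where
\[
z_j'=\tau,\qquad z_k'=z_k-\frac{\phi_k}{\Phi-\phi_j}(\tau-z_j)\quad(k\ne j).
\]
If $\nu'$ arises from a state $\nu$ by a move at $j$, it follows that
\begin{equation}
\ip{\nu}{z'}=\ip{\nu}{z}+(\tau-z_j)(\nu_j-\nu_j')=\ip{\nu'}{z}+\tau(\nu_j-\nu_j').
\label{eq:adjoint}
\end{equation}

Take a play for $f_i$ with moves at $j_1,\dots,j_r$, and reset the flows in the reverse order $j_r,\dots,j_1$.
Choose $\tau$ close to $b_j$ if the corresponding move lowers $\nu_j$, and close to $-a_j$ otherwise.
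The last term of \eqref{eq:adjoint} is then arbitrarily close to the payoff of that move.
After the opening step, $\nu$ is the $i$th unit vector, and before the first reset, $z=0$.
Applying \eqref{eq:adjoint} $r$ times shows that the final $z_i$ is arbitrarily close to the payoff of the play minus $a_i$.
From then on, feed all flows.
The vector $z$ stays constant while $p$ runs through the whole table.
At a minimum of $e_i$, we have $x_i=z_i+a_i$.
Thus the worst-case lag is at least $\val_i(a,b)$.
For the lead, make the opposite choices of $\tau$ and stop at a maximum of $e_i$.
\end{proof}

\begin{proof}[Proof of 2]
Let $X\coloneqq\val_i(a,b)-l_i(1-\phi_i/\Phi)$ and $R\coloneqq\phi_iC/\Phi$.
We have to show that the worst-case lateness is $X/R$.

Let the scheduler complete a packet of $f_i$ at time $t$.
Then $p(t)$ is the end of a slot of $f_i$, so $e_i(p(t))\ge-a_i+l_i(1-\phi_i/\Phi)$.
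The representation \eqref{eq:cyclic} does not depend on the grid, so we may let $\eta\to0$ in \eqref{eq:precise} and obtain $x_i(t)\le X$.
A run with a single packet shows that $X\ge0$.

Suppose that GPS completes the packet at time $s<t$.
At time $s$, add enough packets to $f_i$ to keep it backlogged under GPS on $(s,t]$.
This does not affect GPS up to time $s$.
Nor does it affect the scheduler up to time $t$, since no slot of $f_i$ was skipped in $[s,t)$.
In the new run, $D_i(t)=G_i(s)$, and so $X\ge x_i(t)=G_i(s,t)\ge R(t-s)$.

Conversely, consider the last phase of the construction in Part 1, in which GPS serves $f_i$ at rate exactly $R$.
The minimum of $e_i$ is attained at the start of a slot of $f_i$.
At the end of that slot, in every round, $x_i$ takes the same value, which is arbitrarily close to $X$.
In a sufficiently late round, the packet sent in this slot has lateness $x_i/R$.
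\end{proof}

For WRR, the result depends on the weights alone.

\begin{cor}[Worst Case of WRR]
\label{cor:wrr}
Under WRR with one packet size per flow and any fixed visiting order, the worst-case lag and the worst-case lead of $f_i$ both equal $\Lambda_i$, and
\[
\tfrac16(\Phi-\phi_n)\kappa_i\le\Lambda_i\le5(\Phi-\phi_n)\kappa_i.
\]
If all packets have the same size $l$, the following statements hold.
\begin{enumerate}
\item For $w_1=\dots=w_n=1$, the worst-case lag is $\frac{n-1}2\,l$ and the worst-case lateness is $\frac{(n-1)(n-2)}2\cdot\frac lC$.
\item For $w_1=\dots=w_{n-1}=1$ and $w_n=w$, where $w\to\infty$ and $w=o(n)$, the worst-case lag of $f_n$ is $\left(\frac14+o(1)\right)nl\ln w$.
\end{enumerate}
\end{cor}

\begin{proof}
Write $k\prec j$ if $f_k$ precedes $f_j$ in the table.
Then $a_j=\frac{\phi_j}{\Phi}\sum_{k\prec j}\phi_k$ and $b_j=\frac{\phi_j}{\Phi}\sum_{k\succ j}\phi_k$.
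Hence $a_j+b_j=c_j$ and $\sum_ja_j=\sum_jb_j$.
A play with final state $\nu$ has $U_j-L_j=\nu_j$, so its payoff is
\[
\frac12\sum_jc_j(U_j+L_j)+\frac12\sum_j(a_j-b_j)(\nu_j-m).
\]
By \eqref{eq:finite}, every play can be extended until the second sum is arbitrarily small.
An extension decreases neither the payoff nor the first sum.
Thus $\val_i(a,b)=\Lambda_i$, and likewise $\val_i(b,a)=\Lambda_i$, so Theorem~\ref{thm:exact} gives the first claim.
The lower estimate follows from \eqref{eq:Lambda} and Theorem~\ref{thm:game-lower}.
The upper estimate follows from Theorem~\ref{thm:game-upper} and $\sum_jc_j\le2(\Phi-\phi_n)$.

For unit weights, Theorems~\ref{thm:game-upper} and \ref{thm:game-lower} give $\Gamma_i=1$.
Both sides of \eqref{eq:Lambda} then equal $(n-1)l/2$, and Theorem~\ref{thm:exact}.2 gives the lateness.

In the second case, apply Lemma~\ref{lem:long}.2 to a set of $\lceil w/\ln w\rceil$ light flows.
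It yields $\Gamma_n\ge(\frac12-o(1))\ln w$, which matches Theorem~\ref{thm:game-upper}.
Both $\Phi-\phi_n$ and $\Phi-\phi_1$ are $(1+o(1))nl$, so \eqref{eq:Lambda} completes the proof.
\end{proof}

Example~\ref{ex:rr} is therefore a worst case for the lag of plain round robin.
Both special cases also apply to IWRR, whose table is then a WRR table provided that $f_n$ is visited last.
Furthermore, the corollary shows that the bound $2h\Lambda_i$ of Theorem~\ref{thm:bwsp} is optimal within a factor of two, for all weights and all $h>0$.
Indeed, WRR with $w_j=1$ and $l_j=h\phi_j$ has relative penalty $h$ for the weights $\phi_j$ by Theorem~\ref{thm:known}, and its worst-case lag is $h\Lambda_i$.

Finally, we determine how much can be gained by interleaving.
We use a theorem of Tijdeman \cite{Tij80}: for positive $\lambda_1,\dots,\lambda_n$ of sum $1$, there is a sequence over $\{1,\dots,n\}$ such that, for all $j$ and $r$, the number of occurrences of $j$ among the first $r$ terms differs from $\lambda_jr$ by less than $1$.

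\begin{cor}[Limits of Interleaving]
\label{cor:tables}
For IWRR, and for every other cyclic scheduler with one packet size per flow, the worst-case drift of $f_i$ lies between $\kappa_i\Delta/24$ and $5\kappa_i\Delta/2$.
If all packets have size $l$, it is at least $(n-1)l\kappa_i/24$ for every table, and there is a table for which it is at most $5nl\kappa_i$ for all $i$.
\end{cor}

\begin{proof}
The first claim combines Theorems~\ref{thm:game-upper}, \ref{thm:game-lower} and \ref{thm:exact}.
A single slot shows that $a_j+b_j\ge l(1-\phi_j/\Phi)$, so $\Delta\ge(n-1)l$.
Now apply Tijdeman's theorem with $\lambda_j=\phi_j/\Phi$.
Among the first $\sum_kw_k$ terms, $j$ occurs exactly $w_j$ times.
These terms form a table with $a_j,b_j<l$, and hence with $\Delta<2nl$.
\end{proof}

For instance, the weights $w_j=2^{j-1}$ give $\kappa_n\ge n/2$.
Even the best table then has a worst-case drift of order $n^2$ packets.

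\section{Numerical Evaluation}
\label{sec:numerical}

We illustrate the size of the effect for WRR with equal packets, $1000$ cross-flows of weight $1$ and a flow of interest of weight $w$.
All entries of Table~\ref{tab:numbers} are evaluations of the formulas above.
The upper ends of the intervals use \eqref{eq:Lambda} and Theorem~\ref{thm:game-upper}.
The lower ends use \eqref{eq:Lambda} and Lemma~\ref{lem:long}.2, with $|J|=7$ for $w=10$ and $|J|=45$ for $w=100$.
The last column follows from Theorem~\ref{thm:exact}.2.

\begin{table}[h]
\centering
\begin{tabular}{|r|r|c|c|c|}
\hline
$w$ & Round length & Bound \eqref{eq:static} & Worst-case lag & Worst-case lateness\\ \hline
1 & 1001 & $<1$ & $500$ & $499\,500$\\ \hline
10 & 1010 & $<10$ & $[665,\ 1086]$ & $[67\,065,\ 109\,586]$\\ \hline
100 & 1100 & $<91$ & $[1101,\ 1815]$ & $[12\,101,\ 19\,955]$\\ \hline
\end{tabular}
\caption{Lag in packets and lateness in transmission times. Bound \eqref{eq:static} assumes that all flows stay backlogged.}
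\label{tab:numbers}
\end{table}

In each row, the worst-case lag is more than ten times the bound for permanently backlogged flows.
With unit weights, packets of $1500$ bytes and a link of $1$\,Gbit/s, a full round takes about $12$\,ms, yet a packet can finish almost $6$\,s later than under GPS.
This is consistent with the known latency of round robin, which is measured against the guaranteed rate $C/n$.
In these runs, the flow of interest has a long queue and receives that rate, while GPS has given it more.

\section{Conclusion}
\label{sec:conclusion}

We have compared bandwidth-sharing policies with GPS on identical arrivals at a single constant-rate server.
Their drift is bounded independently of the traffic, so backlog and delay bounds for GPS carry over with explicit additive terms.
For cyclic schedulers with one packet size per flow, the worst case is the value of an averaging game.
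Up to absolute constants, it is the discrepancy of the table times the harmonic sum $\kappa_i$.

Two questions remain open.
We have no closed form for the value of the game at general weights, and a factor of two separates our bound for all bandwidth-sharing policies from the lag of WRR.
It would also be of interest to see how the drift accumulates along a path of several servers.

\begin{thebibliography}{TLBB21}

\bibitem[BL18]{BL18}
A.~Burchard and J.~Liebeherr.
A general per-flow service curve for GPS.
arXiv:1804.08034, 2018.

\bibitem[Bou]{Bou}
A.~Bouillard.
Imperfect bandwidth-sharing policies using network calculus.
\url{https://www.di.ens.fr/~bouillar/Publis/networking-wrr.pdf}.

\bibitem[Bou21]{Bou21}
A.~Bouillard.
Individual service curves for bandwidth-sharing policies using network calculus.
\emph{IEEE Networking Letters}, 3(2), 2021.

\bibitem[BZ96]{BZ96}
J.~C.~R. Bennett and H.~Zhang.
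WF$^2$Q: Worst-case fair weighted fair queueing.
In \emph{Proc. IEEE INFOCOM}, 1996.

\bibitem[Cha11]{Cha11}
B.~Chazelle.
The total $s$-energy of a multiagent system.
\emph{SIAM Journal on Control and Optimization}, 49(4), 2011.

\bibitem[CNS22]{CNS22}
V.-C. Constantin, P.~Nikolaus, and J.~Schmitt.
Improving performance bounds for weighted round-robin schedulers under constrained cross-traffic.
In \emph{Proc. IFIP Networking}, 2022.
Original and erratum: arXiv:2202.08381.

\bibitem[DR98]{DR98}
P.~Dupuis and K.~Ramanan.
A Skorokhod problem formulation and large deviation analysis of a processor sharing model.
\emph{Queueing Systems}, 28, 1998.

\bibitem[DR99]{DR99}
P.~Dupuis and K.~Ramanan.
Convex duality and the Skorokhod problem, I and II.
\emph{Probability Theory and Related Fields}, 115, 1999.

\bibitem[GM92]{GM92}
A.~G. Greenberg and N.~Madras.
How fair is fair queuing?
\emph{Journal of the ACM}, 39(3), 1992.

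\bibitem[Gol94]{Gol94}
S.~J. Golestani.
A self-clocked fair queueing scheme for broadband applications.
In \emph{Proc. IEEE INFOCOM}, 1994.

\bibitem[KSC91]{KSC91}
M.~Katevenis, S.~Sidiropoulos, and C.~Courcoubetis.
Weighted round-robin cell multiplexing in a general-purpose ATM switch chip.
\emph{IEEE Journal on Selected Areas in Communications}, 9(8), 1991.

\bibitem[PG93]{PG93}
A.~K. Parekh and R.~G. Gallager.
A generalized processor sharing approach to flow control in integrated services networks: The single-node case.
\emph{IEEE/ACM Transactions on Networking}, 1(3), 1993.

\bibitem[Ram06]{Ram06}
K.~Ramanan.
Reflected diffusions defined via the extended Skorokhod map.
\emph{Electronic Journal of Probability}, 11, 2006.

\bibitem[SV95]{SV95}
M.~Shreedhar and G.~Varghese.
Efficient fair queuing using deficit round robin.
In \emph{Proc. ACM SIGCOMM}, 1995.

\bibitem[Tij80]{Tij80}
R.~Tijdeman.
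The chairman assignment problem.
\emph{Discrete Mathematics}, 32(3), 1980.

\bibitem[TLB21]{TLB21}
S.~M. Tabatabaee and J.-Y. Le~Boudec.
Deficit round-robin: A second network calculus analysis.
arXiv:2106.01034, 2021.

\bibitem[TLBB21]{TLBB21}
S.~M. Tabatabaee, J.-Y. Le~Boudec, and M.~Boyer.
Interleaved weighted round-robin: A network calculus analysis.
\emph{IEICE Transactions on Communications}, E104-B(12), 2021.

\bibitem[XL02]{XL02}
J.~Xu and R.~J. Lipton.
On fundamental tradeoffs between delay bounds and computational complexity in packet scheduling algorithms.
In \emph{Proc. ACM SIGCOMM}, 2002.

\bibitem[ZS02]{ZS02}
Y.~Zhou and H.~Sethu.
On the relationship between absolute and relative fairness bounds.
\emph{IEEE Communications Letters}, 6(1), 2002.

\end{thebibliography}

\end{document}
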